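# Exact Safe Dispatch Sets for a Generator-Storage Pair under Multi-stage Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—A grid operator must match an uncertain net-demand without knowing its future. For a single bus with one ramp-limited generator and one lossless storage unit, Zou, Lin, Aliprantis and Chen gave a sufficient condition for this to be possible. We replace it by a condition that is necessary and sufficient. The net-demand may have arbitrary time-varying bounds and a constant limit on its rate of change, and the ramp limits may vary with time. Over $T$ slots, each safe dispatch set is a polygon with $O(T)$ edges that can be computed exactly in $O(T^4)$ operations. The minimum storage size is the value of a polynomial-size linear program. The earlier condition can overestimate this size by a factor linear in $T$, and can even fail at every storage size. The exact computation extends to efficiency losses if simultaneous charging and discharging is allowed. Finally, with a second storage unit or a second generator, testing membership in the safe dispatch set is #P-hard for inputs written in binary.**

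## I. Introduction

Renewable supply can change faster than conventional generators can ramp. Storage can cover the difference, but only until it is empty or full. An operator therefore faces two questions. At day-ahead reliability assessment commitment (RAC), are the committed resources sufficient? In real time, which dispatch decisions keep them sufficient?

Both are multi-stage questions, because each decision may use only the net-demand revealed so far. Most tractable methods restrict the decisions, for example to affine policies [2], [3] or to precomputed intervals [4], and so give sufficient conditions. Robust dual dynamic programming [5] solves a broad class of multi-stage problems in finite time, but without a polynomial bound.

Exact conditions are known in special settings. Zhao et al. [6], [7] introduced safe dispatch sets and characterized them for one slow and one fast generator, where they are intervals. Tang et al. [8] gave a necessary and sufficient condition for scheduling storage in a community microgrid.

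The closest work is that of Zou et al. [1] on one generator and one storage unit, where the safe dispatch set is two-dimensional. They bound it from outside by a "cropped leaf-region." Their main result [1, Theorem 6] guarantees safety if every such region contains both a point with empty storage and a point with full storage. They discuss the tightness of this "flat-top/flat-bottom" condition for linear, symmetric demand bounds and long horizons. To our knowledge, the general question has remained open: can the safe dispatch set of a generator-storage pair be found exactly and efficiently?

We show that it can. In Section III, we prove that $O(T^2)$ net-demand levels per slot represent the uncertainty without any loss. We then prove a converse to the theorem of [1]: a safe system always satisfies the flat-top/flat-bottom condition once "empty" and "full" are replaced by suitable limits depending on the time and the current net-demand. This gives an exact test and a strongly polynomial algorithm. In Section IV, we apply the test to the multi-bus scheme of [1] and show that exact computation becomes #P-hard with one more unit of either kind.

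## II. System Model

We use the model of [1], with slots $t=1,\dots,T$ of unit length. There is one bus unless stated otherwise.

### A. Demand Side

The uncertainty set $\mathcal D$, assumed non-empty, consists of the net-demand sequences with

$$D^{\min}(t)\le D(t)\le D^{\max}(t),\qquad |D(t+1)-D(t)|\le\Delta. \tag{1}$$

Define $I_t=[L_t,U_t]$, where

$$L_t=\max_s\{D^{\min}(s)-\Delta|s-t|\},\qquad U_t=\min_s\{D^{\max}(s)+\Delta|s-t|\}.$$

Replacing the bounds in (1) by $L_t,U_t$ does not change $\mathcal D$. These new bounds move by at most $\Delta$ per slot, so every $d\in I_t$ occurs on some sequence in $\mathcal D$. After any history ending in $D(t)=d$, the possible next values form the non-empty interval

$$W_t(d)=I_{t+1}\cap[d-\Delta,d+\Delta].$$

### B. Supply Side

*1) Generators:* The output of a generator satisfies

$$P^{\min}\le P(t)\le P^{\max},\qquad -R_t^-\le P(t+1)-P(t)\le R_t^+, \tag{2}$$

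where $R_t^\pm\ge0$. In [1], $R_t^\pm=R$ and the generator's range covers the net-demand range. We need neither assumption.

*2) Storage units:* The level $Q(t)$ at the end of slot $t$, including the initial level $Q(0)$, satisfies

$$0\le Q(t)\le Q^{\max},\qquad |Q(t)-Q(t-1)|\le\Phi. \tag{3}$$

### C. Demand-supply Balance

Storage is lossless except in Section III-D, and there is no curtailment. Thus

$$\sum_g P_g(t)+\sum_s\big(Q_s(t-1)-Q_s(t)\big)=D(t). \tag{4}$$

### D. Objectives of Online Multi-stage Decisions

**Definition 1** (Causality and Robustness)**.** An algorithm is *causal* if its decisions in slot $t$ depend only on $D(1),\dots,D(t)$. It is *robust* if it satisfies (2)–(4) for every sequence in $\mathcal D$.

**Definition 2** (Safe Dispatch Set [1], [6])**.** Given a history ending in $D(t)=d$, the set $\mathcal F_t(d)$ consists of all $[\mathbf P(t),\mathbf Q(t-1)]$ from which some causal algorithm satisfies (2)–(4) in slots $t,\dots,T$ for every continuation. The set $\mathcal F(\emptyset)$ consists of all $\mathbf Q(0)$ from which a causal robust algorithm exists. The system is *safe* if $\mathcal F(\emptyset)\ne\emptyset$.

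RAC asks for $\mathcal F(\emptyset)$. Real-time dispatch asks for a point of $\mathcal F_t(D(t))$ that is reachable from the previous decision.

## III. Single Bus with One Generator-storage Pair

Write $(p,q)=(P(t),Q(t-1))$. The constraints within one slot define

$$X(d)=\{(p,q):P^{\min}\le p\le P^{\max},\ |p-d|\le\Phi,\ \ q,\ q+p-d\in[0,Q^{\max}]\}.$$

A robust algorithm consists of a current decision and a robust continuation for each next net-demand. This gives the classical backward recursion [9]. We have $\mathcal F_T(d)=X(d)$, and for $t<T$ the set $\mathcal F_t(d)$ consists of the $(p,q)\in X(d)$ such that

$$\forall d'\in W_t(d)\ \ \exists p'\in[p-R_t^-,p+R_t^+]:\quad (p',q+p-d)\in\mathcal F_{t+1}(d'). \tag{5}$$

Likewise, $q_0\in\mathcal F(\emptyset)$ if and only if

$$\forall d\in I_1\ \ \exists p:\quad(p,q_0)\in\mathcal F_1(d). \tag{6}$$

### A. Reducing the Uncertainty to Finitely Many Levels

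The first difficulty is that (5) ranges over a continuum. The sets $\mathcal F_t(d)$ need not be jointly convex in $(d,p,q)$, since the highest continuation $\min\{d+i\Delta,U_{t+i}\}$ is concave in $d$. However, convexity can fail only at a small number of known levels. Define

$$\Lambda_j=\{L_s+k\Delta,\ U_s+k\Delta:\ 1\le s\le T,\ k\in\mathbb Z,\ |k|\le j\},$$

$$\Gamma_t=I_t\cap\Lambda_{T+t},\qquad \Gamma_t^+(d)=W_t(d)\cap\Gamma_{t+1}.$$

Let $\mathrm{Gap}=\max_t(U_t-L_t)$, and read $\mathrm{Gap}/\Delta$ as $\infty$ if $\Delta=0$. Then

$$|\Gamma_t|\le N:=2T\min\{4T+1,\ 1+\mathrm{Gap}/\Delta\}.$$

**Lemma 3** (Exact Discretization)**.** *For $d\in\Gamma_t$, condition (5) is unchanged when $W_t(d)$ is replaced by $\Gamma_t^+(d)$. Condition (6) is unchanged when $I_1$ is replaced by $\Gamma_1$.*

The proof is in Appendix A.

### B. Necessary and Sufficient Conditions

The second difficulty is to describe the sets in (5) compactly. We use the leaf shape of [1], but make its top and bottom variables.

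**Definition 4** (Flat Leaf)**.** A *leaf* at time $t$ is a list of numbers $\ell,u,a_k,b_k$, for $0\le k\le T-t+1$. Its *region* is

$$\{(p,q):\ \ell\le p\le u,\ \ a_k\le q+kp\le b_k\ \text{ for all }k\}.$$

The leaf is *flat* if both lines $q=a_0$ and $q=b_0$ meet its region.

Consider a family with one leaf for each $t$ and each $d\in\Gamma_t$. We require

$$\ell_t(d)\ge\max\{P^{\min},d-\Phi\},\qquad u_t(d)\le\min\{P^{\max},d+\Phi\}, \tag{7}$$

$$a_{t,k}(d)\ge kd,\qquad b_{t,k}(d)\le Q^{\max}+kd\qquad(k=0,1). \tag{8}$$

For $t<T$, $d'\in\Gamma_t^+(d)$ and $0\le k\le T-t$, we also require

$$\ell_t(d)\ge\ell_{t+1}(d')-R_t^+,\qquad u_t(d)\le u_{t+1}(d')+R_t^-, \tag{9}$$

$$\begin{aligned}a_{t,k+1}(d)&\ge a_{t+1,k}(d')+d-kR_t^+,\\ b_{t,k+1}(d)&\le b_{t+1,k}(d')+d+kR_t^-.\end{aligned} \tag{10}$$

**Algorithm 1.** For $t=T,\dots,1$ and each $d\in\Gamma_t$:

1. Take the smallest $\ell,a_k$ and the largest $u,b_k$ allowed by (7)–(10).
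2. If the region is empty, stop and report "unsafe."
3. Otherwise, reset $a_0$ and $b_0$ to the minimum and maximum of $q$ over the region.

Step 3 leaves the region unchanged, preserves the inequalities imposed so far, and makes the leaf flat. The following is our main result.

**Theorem 5.** *Consider one generator and one lossless storage unit on a single bus, subject to (1)–(4).*

*(i) We have $q_0\in\mathcal F(\emptyset)$ if and only if some family of flat leaves satisfies (7)–(10) and*

$$a_{1,0}(d)\le q_0\le b_{1,0}(d)\quad\text{for all }d\in\Gamma_1. \tag{11}$$

*(ii) If Algorithm 1 reports "unsafe," then $\mathcal F(\emptyset)=\emptyset$. Otherwise, its regions equal $\mathcal F_t(d)$ for all $t$ and $d\in\Gamma_t$, and (11) describes $\mathcal F(\emptyset)$ exactly.*

*(iii) Algorithm 1 is strongly polynomial and uses $O(T^2N)=O(T^4)$ arithmetic operations and comparisons. For any $t$ and any $d\in I_t$, the set $\mathcal F_t(d)$ is described by at most $2(T-t)+6$ linear inequalities, which can be found within the same bound.*

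*Sketch of Proof.* If a leaf is flat, the states that can ramp into its region are obtained by shifting each inequality separately. The storage update then turns a bound on $q+kp$ into a bound on $q+(k+1)p$. These directions do not depend on the net-demand, so the intersection in (5) keeps only two inequalities per direction. The full proof is in Appendix B. □

**Corollary 6** (Minimum Storage Size)**.** *In the setting of Theorem 5, fix $\mathcal D$. The set of parameters $(Q^{\max},\Phi,P^{\min},P^{\max},R_t^\pm,q_0)$ that admit a causal robust algorithm is the projection of a polyhedron with $O(T^2N)$ variables and $O(T^2N^2)$ constraints. In particular, one linear program gives the minimum storage size.*

*Proof.* A leaf is flat if and only if its region contains points $(p^{\rm bot},a_0)$ and $(p^{\rm top},b_0)$. With these two extra variables per leaf, all conditions of Theorem 5(i) are jointly linear in the leaves and the parameters. □

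### C. Discussion & Comparison with Prior Work

Let $R_t^\pm=R$ and omit Step 3, so that $a_0=0$ and $b_0=Q^{\max}$ throughout. Unrolling (10) gives

$$a_{t,k}(d)=\sum_{i=0}^{k-1}\big(\min\{d+i\Delta,U_{t+i}\}-iR\big),$$

$$b_{t,k}(d)=Q^{\max}+\sum_{i=0}^{k-1}\big(\max\{d-i\Delta,L_{t+i}\}+iR\big).$$

These are inequalities (18)–(19) of [1]. Our (7) and (9) give the cropping used there, together with the generator's capacity limits. Thus [1, Theorem 6] corresponds to the case in which Step 3 never changes anything. That restriction can be costly.

**Proposition 7.** *Let $n\ge3$ be an integer, $T=n+1$, $R=1$, $\Delta=n$ and $[P^{\min},P^{\max}]=[0,n]$. Let $D(2)\in[0,n]$, and let $D(t)=0$ for $t\ne2$.*

*(a) If $\Phi=n$, the system is safe with $Q^{\max}=n$, while the condition of [1, Theorem 6] requires $Q^{\max}\ge n(n-1)/2$.*

*(b) If $\Phi=n/2$, the system is safe with $Q^{\max}=nT$, while that condition fails for every $Q^{\max}$.*

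*Proof.* For safety, use $P\equiv0$ and $Q(0)=n$ in (a), and $P\equiv n/2$ and $Q(0)=nT/2$ in (b).

At $t=2$ and $d=n$, the condition of [1] needs a point $(p,0)$ in the region. The bound $a_{2,1}(n)=n$ gives $p\ge n$. In (a), the bound $b_{2,n}(n)$ then gives $n^2\le Q^{\max}+n+n(n-1)/2$. In (b), the cropping gives $p\le\Phi+R<n$, a contradiction. □

### D. Accounting for Efficiency Loss

As in [3], let the charging power $c$ and the discharging power $e$ be separate decisions in $[0,\Phi]$. With efficiencies $\theta_c,\theta_d\in(0,1]$, replace the power limit in (3) and the balance (4) by

$$c-e=P(t)-D(t),\qquad Q(t)-Q(t-1)=\theta_cc-e/\theta_d. \tag{12}$$

**Proposition 8.** *For one generator and one storage unit obeying (12), each $\mathcal F_t(d)$ is described by $O(T^2)$ linear inequalities. This set and $\mathcal F(\emptyset)$ can be computed exactly in $O(T^3N)$ operations.*

The proof is in Appendix C. It uses the convexity of (12), and does not cover lossy storage with the additional constraint $ce=0$.

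## IV. The Multi-bus and Multi-unit Scenarios

*1) Virtual pairs:* For networks, [1] divides the physical units into virtual generator-storage pairs. Suppose that $r$ buses have uncertain net-demands $D_b(t)$, each ranging independently over a set of the form (1). Pair $i$ observes them and must serve $m_i(t)+\sum_b\eta_{b,i}D_b(t)$, where $m_i$ and $\eta_i$ are chosen in advance.

**Corollary 9.** *The choices of $m_i$, $\eta_i$, unit limits and initial level for which a lossless pair $i$ has a causal robust algorithm form the projection of a polyhedron with $(2T)^{O(r)}$ variables and constraints.*

*Proof.* Use the product of the $r$ grids. Appendix A proves Lemma 3 in this setting too. Appendix B then applies with the additive term $d$ in (5), (7), (8), (10) and $X(d)$ replaced by $m_i(t)+\sum_b\eta_{b,i}d_b$. The grid does not depend on $m_i$ or $\eta_i$, so the system in Corollary 6 remains linear. □

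The other constraints of the scheme in [1] are also linear: the shares must add up, and its line-flow conditions must hold at the $2^r$ corners of each slot's demand box. For fixed $r$, the whole scheme is therefore one polynomial-size linear program in which each pair is tested exactly. The test for the network as a whole remains only sufficient.

*2) A third unit:* Some conservatism in larger systems cannot be avoided by any polynomial-time method, unless all #P problems can be solved in polynomial time.

**Theorem 10.** *With rational data written in binary, deciding whether a given point belongs to $\mathcal F_1(D(1))$ is #P-hard under polynomial-time Turing reductions for each of the following single-bus systems:*

*(a) one generator and two identical lossless storage units;*

*(b) two identical generators and one lossless storage unit.*

*This holds even if all unit limits are constant in time, the ramp limits are symmetric, and $\mathcal D$ is a box.*

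*Sketch of Proof.* Two identical units in different initial states act as a budget that the operator spends over time. Before each uncertain slot, the generator output can be positioned to hedge between a high and a low net-demand. The best hedge equalizes the two outcomes, so the worst-case spending is nearly an average over exponentially many sequences. This average counts knapsack solutions. The full proof is in Appendix D. □

Turning a worst case into an average by hedging is the idea behind binomial option pricing [12]. Obtaining #P-hardness from an expectation is familiar in stochastic programming [13], [14]. Our reduction uses exponentially fine precision, so it does not rule out efficient approximation.

## V. Conclusion

For one generator and one lossless storage unit under the uncertainty set (1), the flat-top/flat-bottom condition becomes necessary and sufficient once its storage limits are allowed to vary. RAC, real-time dispatch and storage sizing can then be solved exactly in polynomial time. With a third unit, exact membership testing is #P-hard. The complexity for a lossy pair that cannot charge and discharge simultaneously is not settled here.

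## Appendix A: Proof of Lemma 3

A *cell* at time $t$ is a closed interval between consecutive points of $I_t\cap\Lambda_{T-t}$. If $I_t$ is a single point, that point is the only cell. We first prove the following claim by backward induction.

*Claim: For every cell $C$ at time $t$, the set $\{(d,p,q):d\in C,\ (p,q)\in\mathcal F_t(d)\}$ is convex.*

The constraints defining $X(d)$ are jointly linear, which settles $t=T$. For $t<T$, let $(d_i,p_i,q_i)$, $i=0,1$, belong to the set. Let $(d,p,q)$ be their combination with weights $1-\lambda$ and $\lambda$, where $0<\lambda<1$. Then $(p,q)\in X(d)$.

Take $d'\in W_t(d)$ and a cell $C'=[\alpha,\beta]$ at time $t+1$ containing it. For $\delta\in C$,

$$C'\cap W_t(\delta)=[f(\delta),g(\delta)],\qquad f(\delta)=\max\{\alpha,\delta-\Delta\},\quad g(\delta)=\min\{\beta,\delta+\Delta\}.$$

The four numbers $\alpha\pm\Delta$ and $\beta\pm\Delta$ lie in $\Lambda_{T-t}$, so none is interior to $C$. Hence $f$ and $g$ are affine on $C$.

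The displayed interval is non-empty exactly when $\delta\in[\alpha-\Delta,\beta+\Delta]$. This holds at $d$, and we claim that it holds at $d_0$ and $d_1$. If $d_0=d_1$, there is nothing to prove. Otherwise $d$ is interior to $C$, and therefore $C\subseteq[\alpha-\Delta,\beta+\Delta]$.

Write $d'=(1-\mu)f(d)+\mu g(d)$ with $\mu\in[0,1]$, and put $d_i'=(1-\mu)f(d_i)+\mu g(d_i)$. Then

$$d_i'\in C'\cap W_t(d_i),\qquad d'=(1-\lambda)d_0'+\lambda d_1'.$$

By (5), there is $p_i'$ reachable from $p_i$ with $(p_i',q_i+p_i-d_i)\in\mathcal F_{t+1}(d_i')$. The output $p'=(1-\lambda)p_0'+\lambda p_1'$ is reachable from $p$. The induction hypothesis on $C'$ gives $(p',q+p-d)\in\mathcal F_{t+1}(d')$. This proves the claim.

Now let $d\in\Gamma_t$. The set $\Gamma_t^+(d)$ contains both endpoints of $W_t(d)$ and all cell endpoints inside it. Thus every $d'\in W_t(d)$ is a convex combination of points of $\Gamma_t^+(d)$ in one cell. If each of these points has a response $p'$ as in (5), the claim shows that the same combination of responses works for $d'$. The argument for (6) is identical.

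With $r$ uncertain buses, take products of cells and construct $d_0',d_1'$ one coordinate at a time. The intersection of $W_t(d)$ with a product cell is empty or a box whose corners lie in the product grid, so the last paragraph also applies. □

## Appendix B: Proof of Theorem 5

**Lemma 11.** *Let a leaf be flat, and let $R^\pm\ge0$. There is $p'\in[p-R^-,p+R^+]$ with $(p',q')$ in its region if and only if*

$$\ell-R^+\le p\le u+R^-,\qquad a_k-kR^+\le q'+kp\le b_k+kR^-\quad\text{for all }k\ge0.$$

*Proof.* Necessity is immediate. Conversely, the case $k=0$ gives $q'\in[a_0,b_0]$. By flatness and convexity, the section of the region at height $q'$ is a non-empty interval. Its endpoints are

$$\underline p=\max\Big\{\ell,\max_{k\ge1}\frac{a_k-q'}k\Big\},\qquad \overline p=\min\Big\{u,\min_{k\ge1}\frac{b_k-q'}k\Big\}.$$

The other inequalities say that $\underline p\le p+R^+$ and $p-R^-\le\overline p$. Hence the two intervals meet. □

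Substitute $q'=q+p-d$. The state $(p,q)$ can reach the region of a flat leaf at $(t+1,d')$ if and only if, for all $0\le k\le T-t$,

$$\begin{gathered}\ell_{t+1}(d')-R_t^+\le p\le u_{t+1}(d')+R_t^-,\\ a_{t+1,k}(d')+d-kR_t^+\le q+(k+1)p\le b_{t+1,k}(d')+d+kR_t^-.\end{gathered} \tag{13}$$

### A. Proof of (ii)

The bounds (7)–(8) describe $X(d)$, so the regions computed at time $T$ are correct. Suppose that the leaves at time $t+1$ are flat and have regions $\mathcal F_{t+1}(d')$. By Lemma 3, $\mathcal F_t(d)$ is the intersection of $X(d)$ with (13) over $d'\in\Gamma_t^+(d)$. This is exactly the region built in Step 1. Step 3 makes its leaf flat, completing the induction.

Every $d\in I_t$ occurs on some sequence in $\mathcal D$. Hence one empty $\mathcal F_t(d)$ implies $\mathcal F(\emptyset)=\emptyset$. If no region is empty, the projection of $\mathcal F_1(d)$ onto the $q$-axis is $[a_{1,0}(d),b_{1,0}(d)]$. Then (6) and Lemma 3 give (11).

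### B. Proof of (i)

If $q_0\in\mathcal F(\emptyset)$, part (ii) shows that Algorithm 1 produces the required family.

Conversely, take any such family. By (7)–(10), every point of the region at $(t,d)$ lies in $X(d)$ and, if $t<T$, satisfies (13) for all $d'\in\Gamma_t^+(d)$. Backward induction and Lemma 3 show that this region is contained in $\mathcal F_t(d)$. By flatness and (11), each region at time 1 meets the line $q=q_0$. Lemma 3 now gives (6).

### C. Proof of (iii)

The sorted grids can be built in $O(T^3)$ operations, and $T^3\le T^2N$.

As $d$ increases, $\Gamma_t^+(d)$ is a window in $\Gamma_{t+1}$ whose endpoints move monotonically. A monotone queue therefore finds all the maxima and minima in Step 1 in $O(N)$ operations for each $t$ and $k$.

Steps 2 and 3 are linear programs in two variables with $O(T)$ constraints. Such programs can be solved in time linear in the number of constraints [10]. There are at most $TN$ leaves, so the total is $O(T^2N)$.

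To bound the bit lengths, scale the data to integers. Two non-parallel boundary lines of a leaf have an integer determinant of absolute value at most $T$. By induction, all leaf entries at time $t$ have denominators dividing $(T!)^{T-t+1}$. Since $a_0,b_0\in[0,Q^{\max}]$, their magnitudes are $O(T^2)$ times the largest input magnitude. Thus all bit lengths are polynomial.

Finally, for any $d\in I_t$, run Algorithm 1 on slots $t,\dots,T$ with the first net-demand fixed at $d$. Every level in the new grids occurs on a continuation of $d$, so an empty region implies $\mathcal F_t(d)=\emptyset$. Otherwise the first leaf describes $\mathcal F_t(d)$ by $2(T-t)+6$ inequalities. □

## Appendix C: Proof of Proposition 8

Since (12) is linear, Appendix A applies when $c$ and $e$ are averaged along with the other decisions. For $m=p-d\in[-\Phi,\Phi]$, the possible changes in storage level form the interval $[f_-(m),f_+(m)]$, where

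$$f_+(m)=\min\{\theta_cm,\ m/\theta_d\},\qquad f_-(m)=\max\{\theta_cm,\ m/\theta_d\}-(1/\theta_d-\theta_c)\Phi.$$

Let $\Sigma_n=\{i\theta_c+j/\theta_d:i,j\in\mathbb Z_{\ge0},\ i+j\le n\}$. Say that a polygon has *order* $n$ if it is described by bounds on $p$ and on $q+\sigma p$ for $\sigma\in\Sigma_n$. We show by backward induction that $\mathcal F_t(d)$ has order $T-t+1$ for $d\in\Gamma_t$.

Let $S$ be the set of $(P(t),Q(t))$ within their capacity limits from which all later slots can be served. For $t=T$, it is a box. Lemma 11 holds with any non-negative slopes in place of $k$, so for $t<T$ the set $S$ has order $T-t$.

If $S$ is empty, so is $\mathcal F_t(d)$. Otherwise, let $[\ell,u]$ be its projection onto the $p$-axis and $[g_-(p),g_+(p)]$ its section at $p$. Here $g_-$ is a maximum, and $g_+$ a minimum, of affine functions with slopes in $-\Sigma_{T-t}$. Then $(p,q)\in\mathcal F_t(d)$ if and only if

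$$p\in[\ell,u],\qquad |p-d|\le\Phi,\qquad q\in[0,Q^{\max}],$$

$$q+f_+(p-d)\ge g_-(p),\qquad q+f_-(p-d)\le g_+(p).$$

Expanding the maxima and minima gives a polygon of order $T-t+1$. Keep the tightest bounds for each slope. The operation count and the treatment of off-grid levels in Appendix B then apply, with $O(T^2)$ slopes in place of $O(T)$. □

## Appendix D: Proof of Theorem 10

Auxiliary notation in this appendix is local. Write $x^\pm=\max\{\pm x,0\}$.

Given positive integers $v_1,\dots,v_n,b$ in binary, counting the subsets of the $v_i$ with sum at most $b$ is #P-hard (see [11]). This count equals $J(b+1)-J(b)$, where

$$J(b)=\sum_{I\subseteq\{1,\dots,n\}}\Big(b-\sum_{i\in I}v_i\Big)^+.$$

By binary search, it suffices to reduce the question "$J(b)\le j$?", for an integer $0\le j\le2^nb$, to one membership query.

### A. An Averaging Operator

Let $\mathcal G$ be the class of convex, non-increasing, 1-Lipschitz functions with $0\le G(x)\le x^-$. Fix $\kappa\in\{1,3\}$. For $w>0$, define

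$$(\mathcal T_wG)(x)=\min_z\max\{G(x+\kappa z)-z,\ \ G(x+\kappa z+w)+z\}. \tag{14}$$

For $G\in\mathcal G$, the maximum is at least $|z|$, equals $G(x)$ at $z=0$, and exceeds $G(x)$ for $z<0$. Hence the minimum is attained at some $z\in[0,x^-]$. The operator also preserves convexity, monotonicity and the Lipschitz bound, so $\mathcal T_wG\in\mathcal G$.

Let $S=\sum_iv_i$, let $K$ be the least integer with $2^K>2^{n+1}S$, and put $M=K+n$. Let $w_1,\dots,w_M$ consist of $K$ copies of $b$ followed by $v_1,\dots,v_n$. Define

$$G_0(x)=x^-,\qquad G_i=\mathcal T_{w_i}G_{i-1},\qquad s_0=1,\qquad s_i=\frac{s_{i-1}}{2+\kappa s_{i-1}}.$$

Put $\varepsilon=s_K=1/((1+\kappa)2^K-\kappa)\le2^{-K}$ and $y=\varepsilon j2^{-n}$.

**Lemma 12.** *$G_M(-b)\le y$ if and only if $J(b)\le j$.*

*Proof.* We first show by induction that, for $i\le K$, we have $G_i(x)\ge s_ix^-$, with equality for $x\ge-b$.

With $s=s_{i-1}$, the two terms in (14) are at least $-s(x+\kappa z)-z$ and $z$. Averaging them with weights proportional to $1$ and $1+\kappa s$ gives $G_i(x)\ge-s_ix$. For $-b\le x\le0$, choose $z=-s_ix$. Then $x+\kappa z\in[-b,0]$ and both terms equal $z$. For $x\ge0$, we have $G_i(x)=0$. This completes the induction.

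Next, let $h_0(x)=x^-$ and $h_i(x)=\frac12\big(h_{i-1}(x)+h_{i-1}(x+v_i)\big)$. These functions are non-increasing and 1-Lipschitz, and $h_n(-b)=2^{-n}J(b)$. We claim that

$$\varepsilon h_i(x)-\tfrac12\kappa\varepsilon^2(v_1+\dots+v_i)\ \le\ G_{K+i}(x)\ \le\ \varepsilon h_i(x), \tag{15}$$

where the lower bound holds for all $x$ and the upper bound for $x\ge-b$. The case $i=0$ was just proved.

For the induction step, put $\mu=\frac12\big(h_{i-1}(x)-h_{i-1}(x+v_i)\big)\in[0,v_i/2]$. Choosing $z=\varepsilon\mu$ and using monotonicity gives the upper bound. For the lower bound, substitute $\varepsilon h_{i-1}$ for $G$ in (14). Since $\kappa\varepsilon\le1$, the maximum is at least

$$\varepsilon h_i(x)+|z-\varepsilon\mu|-\kappa\varepsilon|z|\ \ge\ \varepsilon h_i(x)-\kappa\varepsilon^2\mu.$$

Subtracting the previous error proves (15). The final error is less than $\varepsilon2^{-n}$, and $J(b)$ is an integer. The lemma follows. □

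### B. The Common Structure of Both Reductions

Put $\Omega=\sum_iw_i$, $A=3bM+\Omega$ and $H=5M+4$. Let $Z(t)$ denote total generation. The horizon has $4H$ slots, in the following order:

- slot 1, with $D(1)=Z(1)=0$;
- $M$ blocks of five slots, with weights $w_M,\dots,w_1$;
- a closing block of two slots;
- a tail, consisting of slots $H,\dots,4H$.

Only the second slot of each five-slot block is uncertain. We take $\Delta$ large enough that $\mathcal D$ is a box.

*The tail.* Let $R_\Sigma$ and $\Phi_\Sigma$ be the sums of the ramp limits and of the storage power limits. Set $D(H)=-\Phi_\Sigma$ and

$$\begin{aligned}D(H+i)&=\Phi_\Sigma+iR_\Sigma&&(1\le i\le H),\\ D(2H+i)&=-\Phi_\Sigma+(H-i)R_\Sigma&&(1\le i\le2H).\end{aligned}$$

The power limits give $Z(H)\le0$, $Z(2H)\ge HR_\Sigma$ and $Z(4H)\le-HR_\Sigma$. The ramp limits force equality in all three. Thus, after slot $H$, every generator ramps up and every storage unit discharges at full rate for $H$ slots, and all of them then reverse for $2H$ slots. The slots after $H$ can therefore be served if and only if, for all units,

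$$Z(H)=0,\quad P_g(H)\in[P^{\min}+HR,\ P^{\max}-HR],\quad Q_s(H)\in[H\Phi,\ Q^{\max}-H\Phi]. \tag{16}$$

In both reductions we take $Q^{\max}=4H\Phi$.

*The blocks.* We track a number $x$, initially $-b$. Each block changes it to $x'$ and is assigned a cost $c$. We will verify three properties, the first two for every $G\in\mathcal G$ and every block of weight $w$.

- **B1.** For a robust algorithm, the output in the block's first slot determines a number $z$. At one endpoint of the uncertain interval, $c+G(x')$ is at least the first term in (14). At the other, it is at least the second.
- **B2.** For each $z\in[0,b]$, there is a causal choice of total generation for which $x'\in[x,x+\kappa z+w]$ and $c+G(x')$ never exceeds the maximum in (14).
- **B3.** For a robust algorithm, the closing block costs at least $x^-$. If $|x|\le A$, some choice of total generation costs exactly $x^-$.

By B1, B3 and induction over the blocks, every causal robust algorithm has total cost at least $G_M(-b)$ on some sequence.

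In the other direction, use B2 with a minimizer of (14) for $G=G_{i-1}$ in the block of weight $w_i$, and then use B3. This keeps $x\in[-b,A]$ and $z\in[0,b]$, and its total cost never exceeds $G_M(-b)$. Call it the *canonical dispatch*.

By Lemma 12, it remains to construct instances satisfying B1–B3 in which robustness forces total cost at most $y$, and in which the canonical dispatch is feasible whenever its total cost is at most $y$.

### C. One Generator and Two Storage Units

Take $\kappa=3$ and $R=2A$, with a generator range wide enough never to bind. Let $m=Z-D$ be the surplus in a slot. Subscripts on $m$ and $Z$ count slots within a block.

A block of weight $w=2a$ has net-demands $(-3A,d,3A,A,0)$, with $d\in[-a,a]$. Define

$$x'=x+\sum_i m_i+a,\qquad c=\sum_i|m_i|-2A-a.$$

*B1.* Let $z=Z_1+2A$. The ramp limit gives $Z_2=z-\xi$ and $Z_3=z+2A-\xi'$ with $0\le\xi\le\xi'$. Hence

$$(m_1,m_2,m_3)=(A+z,\ z-d-\xi,\ z-A-\xi').$$

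With $e=|m_4|+|m_5|$, we obtain $c\ge|z-d|-a+e$ and $x'\le x+3z-d+a+e$. Since $G$ is non-increasing and 1-Lipschitz,

$$c+G(x')\ \ge\ \psi(d):=|z-d|-a+G(x+3z-d+a).$$

Taking $d=a$ and $d=-a$ proves B1.

*B2.* Use the outputs $(z-2A,z,z+2A,A,0)$, which respect the ramp limit starting from 0. Then $x'=x+3z-d+a$ and $c+G(x')=\psi(d)$, which is convex in $d$. The value $\psi(-a)$ is the second term in (14). If $z\le a$, then $\psi(a)$ is the first term. If $z>a$, the Lipschitz bound gives $\psi(a)\le\psi(-a)$.

*B3.* The closing block has net-demands $(-2A,A)$. Define

$$x'=x+m_1+m_2-A,\qquad c=|m_1|+|m_2|-A+|x'|.$$

The ramp limit gives $m_1-m_2\ge A$, so $c\ge0$. Also $c\ge x'-x+|x'|\ge-x$. The outputs $(z-2A,z)$ with $z=A-x^+/2$ give $c=x^-$, and $Z(H)=0$ is then reachable.

*The budget.* The total cost is

$$\sum|m|-(2M+1)A-\Omega/2+\Big|\sum m+\Omega/2-A-b\Big|,$$

where the sums run over $t<H$. It is at most $y$ if and only if

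$$\sum m^-\le B_1:=MA+\frac{y+\Omega-b}2,\qquad \sum m^+\le B_2:=(M+1)A+\frac{y+b}2. \tag{17}$$

Set $\Phi=\max\{B_1,B_2\}$, $Q_1(0)=B_1$ and $Q_2(0)=Q^{\max}-2\Phi-B_2$. In each slot $t<H$, the level of unit 1 changes by at most $\Phi-m^-$, and that of unit 2 by at least $m^+-\Phi$. In slot $H$, both rise by $\Phi$. Thus

$$Q_1(H)\le H\Phi+B_1-\sum m^-,\qquad Q_2(H)\ge Q^{\max}-H\Phi-B_2+\sum m^+,$$

and (16) forces (17).

Conversely, suppose that the canonical dispatch satisfies (17). It has $|m|\le2A\le\Phi$ for $t<H$. Use exactly the changes $\Phi-m^-$ and $m^+-\Phi$, which sum to $m$. Unit 1 rises monotonically to a level in $[H\Phi,(H+1)\Phi]$. Unit 2 falls until slot $H-1$ and ends slot $H$ in $[(3H-1)\Phi,3H\Phi]$. All limits and (16) hold. This proves (a).

### D. Two Generators and One Storage Unit

Take $\kappa=1$ and $\Phi=2A$. A slot with *cap* $u$ has net-demand $u-\Phi$. This forces $Z\le u$, and the storage level changes by $\Phi+Z-u$. Slot $H$ has cap 0.

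A block of weight $w=2a$ has caps $(u_1,\dots,u_5)=(2A,u,2A,2A,0)$, with $u\in[A-a,2A+2a]$. The output preceding it satisfies $Z_0\le0$. Define

$$V=\sum_{i=1}^5|Z_i-Z_{i-1}|,\qquad x'=x+\sum_{i=1}^5(Z_i-u_i)+A+w,\qquad c=V-4A-(x'-x).$$

*B1.* Let $z=Z_1-A$ and $Y=\max\{Z_3,Z_4\}\le2A$. Since $Z_0,Z_5\le0$,

$$V\ge Z_1+|Z_1-Z_2|+|Y-Z_2|+Y,\qquad x'-x\le z+(Z_2-u)+2Y-4A+w.$$

If $u=A-a$, then $Z_2\le u$ gives $V\ge2z+w+2Y$ and $x'-x\le z+w+2Y-4A$. Hence $c\ge z$ and $x'\le x+z+w$.

If $u=2A+2a$, put $e=(Z_2-2A)^+$. Then $V\ge2\max\{Z_2,Y\}\ge2Y+2e$ and $x'-x\le z+e+2Y-4A$. Hence $c\ge e-z$ and $x'\le x+z+e$. B1 follows because $G$ is non-increasing and 1-Lipschitz.

*B2.* Starting from $Z_0=0$, use $(A+z,Z_2,2A,2A,0)$. Here $Z_2$ is affine in $u$, equal to $A-a$ at the lower endpoint and $2A$ at the upper endpoint. At these endpoints, $(c,x')$ equals $(z,x+z+w)$ and $(-z,x+z)$, respectively. Since $c$ is convex and $x'$ is affine in $u$, B2 follows.

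*B3.* The closing block has caps $(A,2A)$. Let $V$ be the variation of $Z$ from the preceding slot through slot $H$, so that $V\ge2\max\{Z_1,Z_2\}$. Define

$$x'=x+Z_1+Z_2-2A,\qquad c=V-2A+x.$$

Set $Q(0)=\Phi+(M+1)A+\Omega-b$. Summing the changes in level gives $Q(H)=H\Phi+x'$, so (16) forces $x'\ge0$. Then $c\ge x'\ge0$. Also $Z_1\le A$ gives $Z_2\ge A-x$, and so $c\ge-x$.

To attain $c=x^-$ with $x'=0$, use $Z_1=Z_2=A-x/2$ if $x\ge0$, and $(Z_1,Z_2)=(A,A-x)$ otherwise.

*The budget.* Let $\delta_t=Z(t)-Z(t-1)$ and $V^*=\sum_{t=2}^H|\delta_t|$. The total cost telescopes to $V^*-(4M+2)A-b$. Set

$$R=(2M+1)A+\frac{y+b}2,\qquad P^{\max}=-P^{\min}=2HR,\qquad P_2(1)=-P_1(1)=(2H-2)R.$$

The total cost is at most $y$ exactly when $V^*\le2R$. Since $Z(1)=Z(H)=0$, we have $\sum\delta_t^-=V^*/2$. Generator 1 changes by at most $R-\delta_t^-$ in slot $t$, so

$$P_1(H)\le-HR+R-V^*/2.$$

Hence (16) forces $V^*\le2R$.

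Conversely, suppose that the canonical dispatch has $V^*\le2R$. It satisfies $|\delta_t|\le2A\le R$. Change the two generators by $R-\delta_t^-$ and $\delta_t^+-R$, which sum to $\delta_t$. Both move monotonically and end in $[-HR,HR]$. In slots $2,\dots,H$, the total output lies between $u-2A$ and the cap $u$. The storage therefore charges at a rate in $[0,\Phi]$, and it ends at $H\Phi$. All limits and (16) hold. This proves (b).

Both instances have polynomial encoding length and can be constructed in polynomial time, which completes the proof. □
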